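\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sy}{{\mathbb S}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Rank Reduction for the Semidefinite Cone:\\ A Barvinok--Pataki Theorem over Subfields of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
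We prove that if $m$ linear equations over a subfield of $\R$ have a positive semidefinite solution over that field, then they have one of rank less than $2\sqrt m$ over the same field. This bound is sharp, and the classical bound $\sqrt{2m}$ already fails over $\Q$. We also give a deterministic polynomial time procedure that converts a rational solution into an exact rational solution of rank $O(\sqrt m)$.
\end{abstract}

\section{Introduction}

Gutman \cite{Gutman} accelerates the projection and rescaling algorithm of Pe\~na and Soheili \cite{PenaS} by keeping the support of its iterates small. His tool, a variant of a procedure of Beck and Shtern \cite{BeckS}, implements Carath\'eodory's theorem by pivoting. It is exact and uses only arithmetic operations and comparisons. He leaves open its extension to the semidefinite cone, and names the choice of the systems of equations as the main difficulty.

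The semidefinite task is the following. Given symmetric matrices $A_1,\dots,A_m$ and $X\succeq0$,
\begin{equation}\label{eq.red}
\text{find } X^+\succeq0 \text{ of small rank with } \ip{A_i}{X^+}=\ip{A_i}{X}\quad(i=1,\dots,m).
\end{equation}
Barvinok \cite{Barvinok} and Pataki \cite{Pataki} showed that there is a real solution whose rank $r$ satisfies $r(r+1)/2\le m$, so that $r<\sqrt{2m}$. The usual proof repeatedly moves along a line to the boundary of the cone. Unlike a pivot, each such move extracts a root of a determinant. A procedure that only solves linear systems never leaves the field generated by its input, so we must ask which ranks are available over that field. The same question arises for exact certificates, such as rational sums of squares.

To our knowledge, the best general bound in terms of $m$ known over $\Q$ is $r\le m$, obtained by diagonalizing $X$ by congruence and applying Carath\'eodory's theorem. Optimal solutions of semidefinite programs typically have large algebraic degree \cite{NRS}, and exact algorithms for low rank solutions return algebraic numbers \cite{HNS}. The rounding method of Peyrl and Parrilo \cite{PP} returns rational solutions, but its guarantee concerns matrices of full rank. Scheiderer \cite{Scheiderer} showed that a feasible rational system may have no rational solution at all, so we assume that the starting matrix $X$ is over the field.

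In this paper we prove three results about \eqref{eq.red}.
\begin{enumerate}
\item \textit{Existence} (Theorem \ref{thm.main}): If the data lie in a subfield $F$ of $\R$, there is a solution over $F$ of rank less than $2\sqrt m$.
\item \textit{Sharpness} (Theorem \ref{thm.sharp}): Over $\Q(\sqrt2)$ this bound is attained whenever $m=d^2$ or $m=d(d+1)$, and it is within one of the truth for every $m$. Over $\Q$, rank $\sqrt{8m/3}-O(1)$ can be necessary.
\item \textit{Complexity} (Theorem \ref{thm.alg}): Over $\Q$, a solution of rank at most $4.6\sqrt m+1$ can be computed in deterministic polynomial time in the bit model.
\end{enumerate}

The idea is to prescribe a kernel vector $u$ in place of a direction of motion. The condition $X^+u=0$ is then linear in $X^+$. If this linear system has full rank at some real boundary point with a one-dimensional kernel, we round $u$ into $F$ and solve. Otherwise we differentiate the rank defect at a generic boundary point. This produces many constraints that all vanish on a common subspace defined over $F$, and we recurse on that subspace.

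Section 2 proves the bound and its sharpness. Section 3 gives the polynomial time procedure. Section 4 applies the bound to basic procedures and to sums of squares. Section 5 treats products of cones and lists open questions.

\section{Exact Rank Reduction}

We write $\Sy^n(F)$ for the symmetric $n\times n$ matrices over $F$, with the trace inner product. Semidefiniteness always refers to the given inclusion $F\subseteq\R$. For vectors we put $x\odot y=xy^T+yx^T$, and for sets of vectors $S\odot S'$ is the span of all such products. For an integer $k$ let
\[
g(k)=\lfloor k^2/4\rfloor .
\]
The increments $g(k+1)-g(k)$ are nonnegative and nondecreasing for $k\ge0$, and
\begin{equation}\label{eq.g}
a(k-a)=g(k)-g(k-2a)
\end{equation}
for all integers $a$ and $k$.

\begin{theorem}\label{thm.main}
Let $F$ be a subfield of $\R$, let $m\ge1$, and let $A_1,\dots,A_m,X\in\Sy^n(F)$ with $X\succeq0$. Then \eqref{eq.red} has a solution $X^+\in\Sy^n(F)$ whose range lies in that of $X$ and whose rank is less than $2\sqrt m$.
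\end{theorem}

A subspace of a real or complex coordinate space is \emph{defined over $F$} if it has a basis with entries in $F$, or equivalently if it is cut out by linear equations over $F$. The theorem follows from a single reduction step.

\begin{proposition}\label{prop.step}
Let $r\ge1$ and let $X_0\in\Sy^r(F)$ be positive definite. Let $\cA\subseteq\Sy^r(\R)$ be a subspace defined over $F$ with $\dim\cA\le g(r)$, and put $\cL=\cA^\perp$. Then $X_0+\cL$ contains a singular positive semidefinite matrix with entries in $F$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $r=\rank X$. Symmetric Gaussian elimination gives $X=GX_0G^T$ with $G\in F^{n\times r}$ and $X_0\in\Sy^r(F)$ positive definite. If $r\ge2\sqrt m$, then $m\le g(r)$. Apply the proposition to the span of the matrices $G^TA_iG$ and substitute the resulting matrix for $X_0$. This lowers the rank and preserves the equations. Repeat until $r<2\sqrt m$.
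\end{proof}

\subsection{A Generic Boundary Point}

To prove Proposition \ref{prop.step} we may replace $F$ by the field generated by the entries of $X_0$ and of a basis of $\cA$. Thus $F$ is countable. We identify real subspaces with their complexifications, and we use two standard facts about fields of characteristic zero (see \cite[Chapters V, VI, VIII]{Lang}). Derivations and automorphisms act entrywise on vectors and matrices.
\begin{enumerate}
\item Let $\mathcal D$ be the real vector space of derivations $\partial:\R\to\R$ that vanish on $F$. The values of $\partial\in\mathcal D$ on numbers algebraically independent over $F$ can be prescribed arbitrarily. Every real subspace defined over $F$ is closed under every $\partial\in\mathcal D$.
\item Let $\Gamma$ be the group of automorphisms of $\C$ that fix $F$ pointwise. Its fixed field is $F$.
\end{enumerate}
For a set $S$ of vectors or matrices, let $[S]$ be the complex span of all $\sigma(S)$ with $\sigma\in\Gamma$. This space is invariant under $\Gamma$, so its reduced row echelon basis has entries in $F$. Hence $[S]$ is the smallest subspace defined over $F$ that contains $S$.

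Since $g(r)<r(r+1)/2$, we have $\cL\ne0$. Choose $H\in\cL$ whose coordinates in a basis of $\cL$ over $F$ are algebraically independent over $F$. The semidefinite cone contains no line, so for some real $\tau\neq0$ the matrix
\[
X=X_0+\tau H
\]
is singular and positive semidefinite. Fix a nonzero $u\in\ker X$ and define two subspaces of $\R^r$:
\[
C=(\cL u)^\perp,\qquad T=\R u+\{\partial u:\partial\in\mathcal D\}.
\]
The space $C$ is the cokernel of the linear system that prescribes $u$ as a kernel vector. The space $T$ consists of directions in which $u$ can move.

\begin{lemma}\label{lem.generic}
The following hold.
\begin{enumerate}
\item $u\notin C$ and $T+C=\R^r$.
\item $u\odot C\subseteq\cA\cap X_0^\perp$.
\item If $C=0$, then the conclusion of Proposition \ref{prop.step} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
From $u^TXu=0$ we get $\tau\,u^THu=-u^TX_0u\ne0$. In particular $u\notin C$. We claim that
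\begin{equation}\label{eq.claim}
\text{every } y\in\cL u \text{ with } y^Tu=0 \text{ equals } -X\,\partial u \text{ for some }\partial\in\mathcal D.
\end{equation}
Write $y=Nu$ with $N\in\cL$, and choose $\partial$ with $\partial H=N/\tau$. Differentiating $Xu=0$ gives
\[
Nu+(\partial\tau)Hu+X\,\partial u=0.
\]
Multiplying by $u^T$ gives $(\partial\tau)\,u^THu=0$. Hence $\partial\tau=0$, and \eqref{eq.claim} follows.

1. Let $y$ be orthogonal to $T+C$. Then $y\in\cL u$ and $y^Tu=0$, so $y=-X\,\partial u$ for some $\partial$. Moreover $0=y^T\partial u=-(\partial u)^TX\,\partial u$. Since $X\succeq0$, this forces $y=0$.

2. For $w\in C$ and $N\in\cL$ we have $\ip{u\odot w}{N}=2w^TNu=0$, so $u\odot w\in\cA$. Also $w^TX_0u=w^TXu-\tau w^THu=0$.

3. Now $\cL u=\R^r$. By \eqref{eq.claim} the range of $X$ contains $u^\perp$, so $X$ has $r-1$ positive eigenvalues. Choose $N_1,\dots,N_r\in\cL$ with entries in $F$ such that $N_1u,\dots,N_ru$ is a basis. Take $u'$ close to $u$ and $X'\in X_0+\cL$ close to $X$, both with entries in $F$. The linear system
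\[
\Big(X'+\sum_{j=1}^r s_jN_j\Big)u'=0
\]
has a unique solution $s\in F^r$, which tends to zero as $(X',u')\to(X,u)$. The matrix in parentheses is singular. Once it is close enough to $X$ it has $r-1$ positive eigenvalues, and so it is positive semidefinite.
\end{proof}

\subsection{Counting the Obstructing Equations}

Let $V=\C^r$ and $\cK=[u\odot C]$. Lemma \ref{lem.generic} gives $\cK\subseteq\cA\cap X_0^\perp$. We now show that $\cK$ is large whenever it is nonzero. The differentiation that starts the proof is the same as in Terracini's classical lemma on tangent spaces of joins.

\begin{lemma}\label{lem.count}
If $C\ne0$, there is a nonzero subspace $W\subseteq V$ defined over $F$ such that
\[
\cK\subseteq W\odot V\qquad\text{and}\qquad \dim\cK\ge g(r)-g(r-\dim W).
\]
\end{lemma}

\begin{proof}
For $w\in C$ and $\partial\in\mathcal D$, the space $\cK$ contains $\partial(u\odot w)=\partial u\odot w+u\odot\partial w$. It is also invariant under $\Gamma$. Writing $\sigma T$ and $\sigma C$ for the complex spans of the images, we obtain for every $\sigma\in\Gamma$
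\begin{equation}\label{eq.star}
\begin{gathered}
\sigma u\in\sigma T,\qquad \sigma T+\sigma C=V,\\
\sigma u\odot\sigma C\subseteq\cK,\qquad \sigma T\odot\sigma C\subseteq\cK+\sigma u\odot V.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 1: a count in a quotient.}
Let $E\subseteq V$ have codimension $k$, and let $\pi:V\to\C^k$ be a surjection with kernel $E$. Put $\cK_E=\{\pi A\pi^T:A\in\cK\}$. Fix $\sigma$ and write
\[
v=\pi\sigma u,\qquad \bar T=\pi\sigma T,\qquad \bar C=\pi\sigma C.
\]
We claim that for every integer $j$ with $k-\dim\bar T\le j\le\dim(\bar C+\C v)-\dim\C v$,
\begin{equation}\label{eq.gain}
\dim\big(\cK_E\cap(\bar T\odot\bar C+v\odot\C^k)\big)\ge j(k-j).
\end{equation}
Choose vectors of $\bar C$ that form a basis modulo $\bar T$. Extend them to vectors $c_1,\dots,c_j\in\bar C$ that are independent modulo $\C v$. Complete these to a basis of $\C^k$ with $t_1,\dots,t_{k-j}\in\bar T$, taking $t_1=v$ if $v\ne0$.

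If $v=0$, then \eqref{eq.star} puts all the independent matrices $t_i\odot c_l$ in $\cK_E$. If $v\neq0$, then $\cK_E$ contains the $j$ independent matrices $v\odot c_l$. For each $i\ge2$ and each $l$, it also contains a matrix congruent to $t_i\odot c_l$ modulo $v\odot\C^k$. These further matrices are independent modulo $v\odot\C^k$. This proves \eqref{eq.gain}.

If both $T$ and $C$ have dimension at least $r/2$, apply \eqref{eq.gain} with $E=0$ and $j=\lfloor r/2\rfloor$, which is allowed because $u\notin C$. It gives $\dim\cK\ge g(r)$, and we take $W=V$. Otherwise let $S\in\{T,C\}$ have dimension $c$ with $1\le c<r/2$, and take $W=[S]$. In either case $W\odot V$ is defined over $F$ and contains $u\odot C$, so it contains $\cK$. It remains to bound $\dim\cK$ when $W=[S]$.

\medskip\noindent\emph{Step 2: enlarging $E$.}
Suppose that $E$ has codimension $k$ and $W\not\subseteq E$. We claim that there are a subspace $E'\supsetneq E$ and an integer $a$ with $1\le a\le\min\{c,k\}$ such that
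\begin{equation}\label{eq.move}
\codim E'\ge k-a-1,\qquad \dim\cK_E-\dim\cK_{E'}\ge a(k-a).
\end{equation}
We take $E'=E+\sigma S+\C\sigma u$ for a suitable $\sigma$. Passing from $V/E$ to $V/E'$ annihilates $\bar T\odot\bar C+v\odot\C^k$. So the difference in \eqref{eq.move} is at least the left side of \eqref{eq.gain}. There are three cases.

\emph{Case 1} ($S=T$): Choose $\sigma$ with $\sigma T\not\subseteq E$. Put $a=\dim\bar T$ and use $j=k-a$ in \eqref{eq.gain}.

\emph{Case 2} ($S=C$, and $\sigma C\not\subseteq E+\C\sigma u$ for some $\sigma$): For this $\sigma$ put $a=\dim(\bar C+\C v)-\dim\C v$ and use $j=a$.

\emph{Case 3} ($S=C$, and $\sigma C\subseteq E+\C\sigma u$ for all $\sigma$): Write $x\wedge y=xy^T-yx^T$. The hypothesis says that $A\mapsto\pi A\pi^T$ annihilates the space $[\{u\wedge w:w\in C\}]$. Since $W\not\subseteq E$, we can choose $\sigma$ and $w\in C$ with $\pi\sigma w=\alpha v\ne0$. Then $\bar C=\C v$, and hence $\bar T=\C^k$.

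For $\partial\in\mathcal D$ put $x=\pi\sigma\partial u$ and $x'=\pi\sigma\partial w$. The annihilated space contains $\sigma\partial(u\wedge w)$, so $\alpha x\wedge v+v\wedge x'=0$. Thus $x'\in\alpha x+\C v$. The image of $\sigma\partial(u\odot w)$ in $\cK_E$ is therefore $2\alpha\,x\odot v$ plus a multiple of $v\odot v$, and $v\odot v$ is itself in $\cK_E$. The vectors $x$ together with $v$ span $\bar T$. Hence $\cK_E$ contains the $k$-dimensional space $v\odot\C^k$, and \eqref{eq.move} holds with $a=1$.

When $E=0$, Case 3 does not occur and $a=c$, because $u\notin C$.

\medskip\noindent\emph{Step 3: summing.}
Start from $E_0=0$ and apply Step 2 until $W\subseteq E_i$. Let $k_i=\codim E_i$ and $\gamma_i=\dim\cK-\dim\cK_{E_i}$. By \eqref{eq.g}, the first move gives $\gamma_1\ge g(r)-g(r-2c)$. Since $r-2c\ge1$ and the increments of $g$ are nondecreasing,
\[
g(k_1)-g(r-2c)\ge g(r-c-1)-g(r-2c)\ge g(c)-g(1)=g(c).
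\]
So for $i=1$ we have
\begin{equation}\label{eq.inv}
\gamma_i\ge g(r)-g(k_i)+g(c).
\end{equation}
Suppose that \eqref{eq.inv} holds for $i$ and that the next move has parameter $a$. It increases $\gamma$ by at least $g(k_i)-g(k_i-2a)$.

If $2a>k_i$, then $|k_i-2a|\le a\le c$. Hence $\dim\cK\ge\gamma_{i+1}\ge g(r)$, and we are done. If $2a\le k_i$, then $0\le k_i-2a\le k_i-a-1\le k_{i+1}$, so \eqref{eq.inv} holds for $i+1$. If it persists to the last index $i$, then $k_i\le r-\dim W$, and \eqref{eq.inv} gives the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.step}]
We use induction on $r$. If $\cA\subseteq X_0^\perp$, the zero matrix lies in $X_0+\cL$. This covers $r=1$, where $\cA=0$. Assume therefore that $\cA\not\subseteq X_0^\perp$.

If $C=0$, apply Lemma \ref{lem.generic}. Otherwise take $W$ from Lemma \ref{lem.count} and let $t=\dim W\ge1$. Since $\cK\subseteq\cA\cap X_0^\perp$, we have $\dim\cK<\dim\cA\le g(r)$. Consequently $t<r$.

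Choose an invertible $G$ over $F$ whose first $t$ columns span $W$ and whose other columns span the $X_0$-orthogonal complement of $W$. Change coordinates by $X_0\mapsto G^TX_0G$ and $A\mapsto G^{-1}AG^{-T}$ for $A\in\cA$, which preserves the pairing. Now $X_0=\diag(X_1,X_2)$ with $X_2$ of order $r-t$, and every matrix of $\cK$ has zero lower right block. The lower right blocks of $\cA$ thus form a space $\cA_2$, defined over $F$, with
\[
\dim\cA_2\le\dim\cA-\dim\cK\le g(r-t).
\]
By induction $X_2+\cA_2^\perp$ contains a singular $X_2'\succeq0$ over $F$. The matrix $\diag(X_1,X_2')$ is as required.
\end{proof}

\subsection{Sharpness}

As in \cite{Scheiderer}, the obstructions come from Galois conjugation.

\begin{theorem}\label{thm.sharp}
The following hold.
\begin{enumerate}
\item For every $r\ge1$ there is an instance of \eqref{eq.red} over $\Q(\sqrt2)$ with $m=g(r+1)$ all of whose solutions over $\Q(\sqrt2)$ have rank $r$. For this $m$, $r$ is the largest integer less than $2\sqrt m$.
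\item For every $d\ge1$ there is an instance over $\Q$ with $m=(3d^2+d)/2$ all of whose rational solutions have rank $2d\ge\sqrt{8m/3}-1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $p=\lceil r/2\rceil$ and $q=\lfloor r/2\rfloor$. The matrices
\[
\begin{bmatrix}I_p&B\\B^T&\sqrt2\,I_q\end{bmatrix}
\]
are cut out by $\binom{p+1}2+\binom{q+1}2=g(r+1)$ equations, and $B=0$ gives a positive definite one. The determinant is $\det(\sqrt2\,I-B^TB)$. If $B$ is over $\Q(\sqrt2)$ with conjugate $B'$, the conjugate of this determinant is $\det(-\sqrt2\,I-B'^TB')$. This is nonzero because $B'$ is real. The last assertion follows from $r^2<4m\le(r+1)^2$.

2. The matrices
\[
\begin{bmatrix}M&I_d\\I_d&2M\end{bmatrix},\qquad M\in\Sy^d(\R),
\]
are cut out by $d^2+\binom{d+1}2=m$ equations, and $M=I$ gives a positive definite one. The determinant is $\det(2M^2-I)$. If it vanishes for a rational $M$, the characteristic polynomial of $M$ is divisible by the irreducible polynomial $2x^2-1$. Then $M$ has the eigenvalue $-1/\sqrt2$, so the block matrix is not positive semidefinite. Finally, $8m/3\le(2d+1/3)^2$.
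\end{proof}

Repeating equations in the first example shows that Theorem \ref{thm.main} is within one of optimal for every $m$. The example also applies to any procedure on real inputs that uses only rational constants, arithmetic operations and comparisons. No such procedure can guarantee the Barvinok--Pataki rank, or any rank below $2\sqrt m-2$, whatever its running time.

\section{A Polynomial Time Procedure}

The preceding proof does not control the size of the numbers. We now give a different construction that does, at the price of a larger constant.

\begin{theorem}\label{thm.alg}
There is a deterministic algorithm that, given $A_1,\dots,A_m,X\in\Sy^n(\Q)$ with $X\succeq0$ and $m\ge1$, computes a rational solution of \eqref{eq.red} of rank at most $(6-\sqrt2)\sqrt m+1$. Its running time is polynomial in the bit length of the input.
\end{theorem}

We follow the pattern of \cite{PP}: compute numerically, then remove the residual by solving a linear system. The numerical part is the usual Barvinok--Pataki iteration in finite precision.

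\begin{lemma}\label{lem.approx}
Given $B_1,\dots,B_m,M\in\Sy^q(\Q)$ with $M\succeq0$, and a rational $\epsilon>0$, we can compute in polynomial time a rational matrix $R$ with at most $\sqrt{2m}$ columns such that $|\ip{B_i}{M-RR^T}|\le\epsilon$ for all $i$.
\end{lemma}

\begin{proof}
Let $\eta=2^{-b}$, with $b$ chosen below. Write $M=\sum_l d_lz_lz_l^T$ by symmetric elimination. Let the columns of $R$ be the vectors $\sqrt{d_l}\,z_l$, rounded to multiples of $\eta$.

Suppose that $R$ has $r$ columns and $r(r+1)/2>m$. Find a nonzero $H\in\Sy^r(\Q)$ with $\ip{B_i}{RHR^T}=0$ for all $i$. By bisection with exact definiteness tests, and after changing the sign of $H$ if necessary, find a rational $\lambda$ with
\[
\lambda I\pm H\succ0,\qquad \frac{\lambda}{1+\eta}I-H\not\succ0.
\]
Then $J=I-H/\lambda$ satisfies $0\prec J\prec2I$ and has an eigenvalue at most $\eta$. So $(J^{-1})_{jj}\ge1/(r\eta)$ for some $j$. The rational matrix
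\[
J'=J-e_je_j^T/(J^{-1})_{jj}
\]
is positive semidefinite and singular, and $\|J-J'\|\le r\eta$. Write $J'=\sum_{l<r}d_lz_lz_l^T$, and replace the columns of $R$ by the vectors $\sqrt{d_l}\,Rz_l$, rounded to multiples of $\eta$.

There are at most $q$ steps. Before rounding, each multiplies $\|R\|$ by at most $\sqrt2$. Hence $\|R\|\le2^{O(q)}(1+\|M\|)$ throughout. The matrices $RJR^T$ and $RR^T$ have the same inner product with every $B_i$. The total error is therefore at most $2^{O(q)}(1+\|M\|)^2\eta\max_i\|B_i\|_F$, and a polynomial $b$ makes it at most $\epsilon$. The rounding keeps all bit lengths polynomial.
\end{proof}

The correction must also have low rank. This is not possible for an arbitrary residual: when $A_i=e_1\odot e_i$, the matrices supported on a $p$-dimensional subspace reach at most $p$ dimensions of residuals. The next lemma confines this difficulty to $O(\sqrt m)$ directions. Its proof uses Flanders' argument for spaces of matrices of bounded rank \cite{Flanders}, and the coefficient reduction of de Graaf, Ivanyos and R\'onyai \cite{GIR}.

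\begin{lemma}\label{lem.absorb}
Let $\cA$ be the span of $A_1,\dots,A_m\in\Sy^n(\Q)$ and let $p=\lceil2\sqrt m\rceil$. In polynomial time we can compute $Z\in\Q^{n\times p}$ and a subspace $U\subseteq\Q^n$ of codimension at most $(4-2\sqrt2)\sqrt m$ such that every $A\in\cA$ with $Z^TAZ=0$ vanishes on $U$ as a bilinear form.
\end{lemma}

\begin{proof}
For the current $Z$, initially zero, let $\cI\subseteq\Sy^p(\Q)$ and $\cN\subseteq\cA$ be the image and kernel of $A\mapsto Z^TAZ$. We either stop or increase $\dim\cI$. If $\cN=0$, stop with $U=\Q^n$. So assume $\cN\neq0$, which gives $\dim\cI<m$.

For $A\in\cN$, $y\in\Q^n$ and $\xi\in\Q^p$, the matrix $Z_s=Z+sy\xi^T$ satisfies
\begin{equation}\label{eq.pert}
Z_s^TAZ_s=s\,(Z^TAy)\odot\xi+s^2(y^TAy)\,\xi\xi^T.
\end{equation}
Call $(A,y,\xi)$ \emph{improving} if this polynomial in $s$ is nonzero and its lowest nonzero coefficient lies outside $\cI$. In that case divide \eqref{eq.pert} by the corresponding power of $s$. Adjoin the matrices $Z_s^TA'Z_s$, where $A'$ runs over preimages of a basis of $\cI$. The resulting family is independent at $s=0$. A witnessing minor has degree at most $2m$ in $s$, so some $s\in\{1,\dots,2m+1\}$ increases $\dim\cI$.

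First test, on bases, whether $(Z^TAy)\odot\xi\in\cI$ for all $A\in\cN$, $y$ and $\xi$. A failure gives an improving triple. Otherwise let $t$ be the dimension of the span $Y$ of all the vectors $Z^TAy$ with $A\in\cN$. Then $Y\odot\Q^p\subseteq\cI$, so $tp-\binom t2<m$. Since $t\le p$, this yields
\[
t<p-\sqrt{p^2-2m}\le(2-\sqrt2)\sqrt m.
\]

Next find $A_0\in\cN$ such that every member of $\cN$ vanishes on $\ker A_0$ as a bilinear form. Start with $A_0=0$. Suppose that a basis element $A$ of $\cN$ has $y^TAy\neq0$ for some $y\in\ker A_0$. Restrict $A_0+sA$ to the sum of $\Q y$ and a complement of $\ker A_0$. The determinant of this restriction has a nonzero linear term in $s$. So some $s\in\{1,\dots,n+1\}$ gives $\rank(A_0+sA)>\rank A_0$, and we replace $A_0$ by $A_0+sA$. This happens at most $n$ times.

If $\rank A_0\le2t$, stop with $U=\ker A_0$. Otherwise consider the subspace $\{y:Z^TA_0y=0\}$, which has codimension at most $t$. A form vanishing on it has rank at most $2t$, so it contains a vector $y$ with $y^TA_0y\ne0$. Since $\dim\cI<m\le\binom{p+1}2$, there is also a $\xi$ with $\xi\xi^T\notin\cI$. Then $(A_0,y,\xi)$ is improving. All the vectors needed here can be found among basis vectors and their pairwise sums.

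There are at most $m$ improvements. After each, fix a nonzero minor witnessing the new value of $\dim\cI$. It is a polynomial of degree at most $2m$ in the entries of $Z$. Replace these entries one at a time by integers in $\{0,\dots,2m\}$, keeping the minor nonzero. This keeps all bit lengths polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.alg}]
As in the proof of Theorem \ref{thm.main}, we may assume $X\succ0$. Take $Z$ and $U$ from Lemma \ref{lem.absorb}, and let the columns of $G$ be a basis of $U$. Put
\[
\delta=\frac1{1+\operatorname{trace}(Z^TX^{-1}Z)},\qquad \tilde X=X-\delta ZZ^T\succ0,\qquad M=(G^T\tilde X^{-1}G)^{-1}.
\]
The matrix $\tilde X^{-1/2}GMG^T\tilde X^{-1/2}$ is an orthogonal projection of rank $\dim U$. Hence $X_1=\tilde X-GMG^T$ is positive semidefinite of rank $\codim U$.

Apply Lemma \ref{lem.approx} to $M$ and $B_i=G^TA_iG$, obtaining $R$. By Lemma \ref{lem.absorb}, every linear relation among the matrices $Z^TA_iZ$ also holds among the $B_i$. Therefore the system
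\begin{equation}\label{eq.correct}
\ip{Z^TA_iZ}{\Delta}=\ip{B_i}{M-RR^T}\qquad(i=1,\dots,m)
\end{equation}
has a solution $\Delta\in\Sy^p(\Q)$. Its least norm solution is obtained from the right side by a rational linear map that has polynomial bit length and does not depend on $\epsilon$. So an $\epsilon$ of polynomial bit length, chosen in advance, guarantees $\|\Delta\|\le\delta$. Put
\begin{equation}\label{eq.out}
X^+=X_1+GRR^TG^T+Z(\delta I+\Delta)Z^T.
\end{equation}
Each term is rational and positive semidefinite, and \eqref{eq.correct} gives $\ip{A_i}{X^+}=\ip{A_i}{X}$. The rank is at most $(4-2\sqrt2)\sqrt m+\sqrt{2m}+2\sqrt m+1$.
\end{proof}

We summarize the construction for a positive definite input.

\begin{algorithm}[H]
\caption{Rational Rank Reduction}
\begin{algorithmic}[1]
\STATE Input: rational symmetric $A_1,\dots,A_m$ and $X\succ0$.
\STATE Compute $Z$ and a basis $G$ of $U$ by Lemma \ref{lem.absorb}.
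\STATE Split $X=X_1+GMG^T+\delta ZZ^T$ as above.
\STATE Compute $R$ by Lemma \ref{lem.approx}, with $\epsilon$ small enough to force $\|\Delta\|\le\delta$.
\STATE Find the least norm solution $\Delta$ of \eqref{eq.correct} and output \eqref{eq.out}.
\end{algorithmic}
\end{algorithm}

\section{Limited Rank Basic Procedures and Certificates}

Let $L\subseteq\Sy^n(\R)$ be an $m$-dimensional subspace defined over $F$, with orthogonal projection $P$. The semidefinite basic procedure of \cite{PenaS} seeks a nonzero $X\succeq0$ with
\begin{equation}\label{eq.stop}
PX\succ0\qquad\text{or}\qquad\|(PX)_+\|_F\le\frac1{4n}\|X\|,
\end{equation}
where $(\cdot)_+$ is the positive part. Its perceptron implementation takes $O(n^4)$ iterations.

Theorem \ref{thm.main} gives a limited rank version whose iterates stay over $F$. Start with $X_0=e_1e_1^T$. While \eqref{eq.stop} fails, symmetric elimination finds a nonzero $v\in F^n$ with $v^T(PX_t)v\le0$. Form
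\[
\frac t{t+1}X_t+\frac1{t+1}\,\frac{vv^T}{v^Tv},
\]
and reduce its rank while preserving its trace and its projection on $L$. Call the result $X_{t+1}$.

\begin{proposition}
The iterates have entries in $F$ and rank less than $2\sqrt{m+1}$. Condition \eqref{eq.stop} holds after at most $64(m+1)n^2$ iterations.
\end{proposition}

\begin{proof}
The reduction preserves $m+1$ equations, which gives the rank bound. Each iterate has trace one, so $\|X_t\|\ge1/(2\sqrt{m+1})$. The choice of $v$ gives the usual perceptron inequality $(t+1)^2\|PX_{t+1}\|_F^2\le t^2\|PX_t\|_F^2+1$. Hence $\|PX_t\|_F\le1/\sqrt t$, which implies \eqref{eq.stop} at $t=64(m+1)n^2$.
\end{proof}

If exact eigenvalues are available, the classical rank bound gives an iteration count of the same order. The point here is that no extension of the field is needed.

A second application concerns sums of squares. Over $\R$, Choi, Lam and Reznick \cite{CLR} showed that fewer than $\sqrt{2m}$ squares suffice, where $m$ is the number of coefficients. We obtain the same order over $\Q$.

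\begin{corollary}
Let $f\in\Q[x_1,\dots,x_n]$ have degree at most $2d$, and let $m=\binom{n+2d}{2d}$. If $f$ is a sum of squares of rational polynomials, then it is a sum of fewer than $2\sqrt m+3$ such squares.
\end{corollary}

\begin{proof}
Write $f=z^TXz$, where $z$ lists the monomials of degree at most $d$ and $X\succeq0$ is rational. This identity consists of $m$ linear equations in $X$. By Theorem \ref{thm.main} we may take $r=\rank X<2\sqrt m$. By a theorem of Mordell \cite{Mordell}, a positive semidefinite rational quadratic form of rank $r$ is a sum of $r+3$ squares of rational linear forms.
\end{proof}

\section{Extensions}

The argument of Section 2 also applies to products of semidefinite cones.

\begin{proposition}
In Theorem \ref{thm.main}, suppose that all the data are block diagonal with a common block structure. Then there is a block diagonal solution over $F$ whose block ranks satisfy $\sum_j\lfloor r_j^2/4\rfloor<m$.
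\end{proposition}

\begin{proof}
It suffices to prove Proposition \ref{prop.step} within the block diagonal matrices, under the hypothesis $\dim\cA\le\sum_jg(r_j)$. Choose $H$ and $X$ as before. Take $u$ in the kernel of a singular block, say block $j$, and define $T$ and $C$ inside $\R^{r_j}$.

Only part 3 of Lemma \ref{lem.generic} needs an addition, since other blocks of $X$ may be singular. Consider the set of $N\in\cL$ for which block $j$ is among the first to become singular on the ray $X_0+sN$, $s>0$. This set is a cone, it is semialgebraic over $F$, and it contains $H$ or $-H$ according to the sign of $\tau$. No nonzero polynomial on $\cL$ with coefficients in $F$ vanishes at that point. So the cone contains a neighborhood of $\tau H$. It follows that the perturbed matrix, whose $j$-th block is singular and positive semidefinite, is positive semidefinite in every block.

If $C\ne0$, Lemma \ref{lem.count} applies to block $j$. Fixing the part of that block belonging to $W$ lowers $\dim\cA$ by at least as much as it lowers $\sum_jg(r_j)$. Unless the zero matrix is feasible we have $\dim\cK<\dim\cA$, so some block remains. Induction on $\sum_jr_j$ completes the proof.
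\end{proof}

Three questions remain open. Over $\Q$ itself, the optimal coefficient of $\sqrt m$ lies between $\sqrt{8/3}$ and $2$, and we have not determined it. We do not know whether rank less than $2\sqrt m$ can be reached in polynomial time, or even with entries of polynomial bit length. Finally, the sharp bounds for the other symmetric cones are still to be found.

\end{document}
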